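# AN EXPONENTIAL SHAPLEY–FOLKMAN THEOREM FOR SETS THAT ARE $(p,q)$-STAR SHAPED ALONG EFFICIENT EDGES

Claude

*Autonomous unpublished manuscript*

We study the relative error with which a Minkowski sum of compact subsets of $\mathbb R^n$ approximates the properly efficient part of its convex hull. For $k$ copies of one set, this error is either at least $1$ for every $k$ or exponentially small in $k$. The second case occurs exactly when the set is $(p,q)$-star shaped, in the sense of Durea, along all efficient edges of its hull, and we find the worst-case rate when $1/p$ is an integer. An exponential bound also holds for unequal sets with this property, provided that each supplies a sufficiently small share of the curvature of the dual function. For separable set-valued problems satisfying these assumptions, we obtain a global multiplier rule with an exponentially small defect.

## 1. Preliminaries

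We work in $Y=\mathbb R^n$ and write $u(x)$ for the inner product of $u$ and $x$. The ordering cone $Q$ is closed, convex and pointed, and $Q=\{0\}$ is allowed. Its dual cone is $Q^+$. The set $Q^{+i}$ of functionals that are positive on $Q\setminus\{0\}$ is nonempty and open. We put $r=n$ if $Q=\{0\}$ and $r=n-1$ otherwise, and we assume $r\ge1$.

Compact sets are assumed nonempty. The sum of $k$ copies of $M$ is denoted by $M^{[k]}$. For $M$ compact and $K$ compact and convex, let
$$
\varphi_M(u)=\min_{y\in M}u(y),\qquad K^u=\{x\in K\mid u(x)=\varphi_K(u)\},\qquad \operatorname{Pos}K=\bigcup_{u\in Q^{+i}}K^u .
$$
Then $(K+L)^u=K^u+L^u$, and $\dim K^u\le r$ for $u\in Q^{+i}$. An *edge* of $K$ is a face of dimension one. It is *exposed* if it equals some $K^u$, possibly with $u=0$. Standard facts on convex sets can be found in [17].

**Definition 1.1** (see [10, Definition 3.1]). Let $0<p\le q<1$. A set $M$ is *$(p,q)$-star shaped at* $y\in M$ if every $a\in M$ admits some $\lambda\in[p,q]$ with $y+\lambda(a-y)\in M$.

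We impose this condition only on certain segments.

**Definition 1.2.** Let $M$ be compact and $K=\operatorname{conv}M$. An *efficient edge* of $M$ is an edge of some $K^u$ with $u\in Q^{+i}$. The set $M$ is *$(p,q)$-star shaped along efficient edges* if, for every such edge $E$, the set $M\cap E$ is $(p,q)$-star shaped at both endpoints of $E$.

This holds, for instance, if $M+Q$ is $(p,q)$-star shaped at every Borwein proper minimum of $M$. Indeed, the endpoints of $E$ are such minima, and $(M+Q)\cap E=M\cap E$.

**Definition 1.3.** For $\gamma>0$, let $\operatorname{Ap}_\gamma(M)$ be the set of those $x\in\operatorname{conv}M$ for which some $y\in M$ satisfies
$$
|u(y-x)|\le\gamma\,\bigl(u(x)-\varphi_M(u)\bigr)\quad\text{for all }u\in Y. \tag{1.1}
$$
The *relative gap* of $M$ is
$$
\gamma(M)=\inf\{\gamma>0\mid \operatorname{Pos}(\operatorname{conv}M)\subset\operatorname{Ap}_\gamma(M)\}\in[0,\infty].
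$$

The number $u(x)-\varphi_M(u)$ is the regret of the mixed outcome $x$ under the weights $u$. Thus (1.1) asks for a single attainable outcome that reproduces all regrets of $x$ within the factors $1\pm\gamma$. It is equivalent to $x\pm(y-x)/\gamma\in\operatorname{conv}M$. Two properties follow directly:

- (P1) $\operatorname{Ap}_\gamma(M)$ is compact, contains $M$, and increases with $M$;
- (P2) $\operatorname{Ap}_\gamma(M)+\operatorname{Ap}_\gamma(M')\subset\operatorname{Ap}_\gamma(M+M')$.

Our main results are Theorems 2.3 and 3.2. They rely on three classical theorems.

**THEOREM 1.4** (Shapley–Folkman, see [18]). *Every point of $\sum_i\operatorname{conv}M_i\subset\mathbb R^n$ is a sum of points $x_i\in\operatorname{conv}M_i$, with $x_i\in M_i$ for all but at most $n$ indices.*

**THEOREM 1.5** (Steinitz, see [14]). *Finitely many vectors of norm at most $1$ and sum zero, in a normed space of dimension $d$, can be ordered so that all partial sums have norm at most $d$.*

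**THEOREM 1.6** (see [9]). *Let $l$ be prime. There is no continuous equivariant map from an $(l-2)$-connected $\mathbb Z_l$-space to an $(l-2)$-dimensional sphere on which $\mathbb Z_l$ acts freely.*

**LEMMA 1.7.** *Let $T\subset[0,1]$ be closed, contain $0$ and $1$, and be $(p,q)$-star shaped at $0$. For every $s\in(0,1]$, the set $T$ meets both $(ps,s]$ and $[s,s/p]$.*

*Proof.* We may assume $s\notin T$. Let $b$ be the least element of $T$ above $s$. Some $\lambda b$ with $\lambda\in[p,q]$ belongs to $T$. It exceeds $ps$, and it is smaller than $b$, hence smaller than $s$. For the second assertion, apply the first to $s/p$ if $s/p<1$, and use $1\in T$ otherwise. $\square$

The next lemma is a form of the known estimate for singular points of convex functions (see [1]). We write $\pi_K$ for the Euclidean projection onto $K$.

**LEMMA 1.8.** *Let $K\subset\mathbb R^d$ be compact and convex, and let $j\ge0$. For almost every $(c_0,\dots,c_j)\in(\mathbb R^d)^{j+1}$, we have $\dim K^c\le j$ for all $c$ in the affine hull of $c_0,\dots,c_j$.*

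*Proof.* Suppose $\dim K^c>j$. Then $K^c-c$ meets one of the countably many affine subspaces $H$ obtained by giving rational values to $j+1$ coordinates. A point $w$ of the intersection satisfies $c=\pi_K(w)-w$. Hence every exceptional tuple has the form
$$
(c_0,c_0+a_1,\dots,c_0+a_j),\qquad c_0=\pi_K(w)-w-\sum_i t_ia_i,
$$
with $(w,t,a)\in H\times\mathbb R^j\times(\mathbb R^d)^j$. This parametrization is locally Lipschitz and its domain has dimension $(j+1)d-1$. Its image is therefore a null set. $\square$

## 2. Star-shapedness and sums of equal sets

Durea [10] compared global convexlikeness assumptions, which produce Lagrange multipliers, with conditions imposed at a point. He introduced $(p,q)$-star-shapedness there, although his optimality results use only the weaker strict star-shapedness. The purpose of this section is to identify a global property that is equivalent to the $(p,q)$ condition on efficient edges.

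Summation is a classical source of approximate convexity. The estimates of Starr [18] and Aubin and Ekeland [3], and their refinements (see [5, 13]), bound the nonconvexity of a sum independently of the number of summands. In general these bounds do not tend to zero. Dey and Xu [7] obtain asymptotically vanishing nonconvexity under smoothness assumptions, which are not comparable with ours. Other work concerns sums that acquire interior points [4, 12, 15] or become convex after finitely many steps [8, 16]. The sets treated here may be countable, so neither of these things need happen.

For polytopes, the following lemma is the theorem of Dobbins [8]. We follow the proof of Blagojević, Frick and Ziegler [6], with a generic family of exposed faces in place of a polyhedral skeleton. Let $S_d(P)$ be the closure of the union of all faces of $P$ of dimension at most $d$.

**LEMMA 2.1.** *Let $l,d\ge1$, and let $P$ be a compact convex set with $\dim P\le ld$. Then $lP=S_d(P)^{[l]}$.*

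*Proof.* The case $l=1$ is trivial. Let $l$ be prime and $z\in lP$, and let $K$ be the set of all $l$-tuples of points of $P$ with sum $z$. The group $\mathbb Z_l$ acts on tuples by cyclic shifts.

If $x=(x_1,\dots,x_l)$ lies in a face of $K$ of dimension less than $l$, then some $x_i$ belongs to $S_d(P)$. Otherwise, consider the tuples $v$ with $\sum v_i=0$ in which each $v_i$ is parallel to the smallest face of $P$ containing $x_i$. They form a space of dimension at least $l(d+1)-ld=l$, and $x\pm tv\in K$ for small $t$, a contradiction.

Let $L$ be the join of $l$ copies of $\mathbb Z_l$, an $(l-2)$-connected complex of dimension $l-1$. Define an equivariant map $c$ from $L$ to the space of tuples, affine on simplices, by choosing its value at one vertex of each copy. The vertices of a simplex lie in different orbits. By Lemma 1.8, almost every choice therefore gives $\dim K^{c(t)}<l$ for all $t\in L$.

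For $\eta>0$, the map $g_\eta(t)=\pi_K(-c(t)/\eta)$ is continuous and equivariant, and $g_\eta(t)$ minimizes the functional $c(t)+\eta g_\eta(t)$ on $K$. At some $t$, the $l$ components of $g_\eta(t)$ have equal distances from $S_d(P)$. If not, subtracting the mean from the vector of distances and normalizing would contradict Theorem 1.6. Letting $\eta\to0$ along a subsequence, we obtain $t\in L$ and $x\in K^{c(t)}$ whose components have equal distances from $S_d(P)$. One of these distances is zero, so all are.

For composite $l=ab$ we use induction. We have $aP=S_{bd}(P)^{[a]}$. The result for $b$, applied to every face of dimension at most $bd$, gives $bS_{bd}(P)\subset S_d(P)^{[b]}$ after taking closures. These two relations prove the assertion. $\square$

**LEMMA 2.2.** *Let $T\subset[0,1]$ be closed, contain $0$ and $1$, and be $(p,q)$-star shaped at both points. Put $N=\lceil1/p\rceil$. For $m\ge1$ and $s\in[0,m]$,*
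$$
\operatorname{dist}(s,T^{[m]})\le N^{3-m/(N-1)}\min\{s,m-s\}.
$$

*Proof.* We first show that, for $\rho\in[0,1]$ and $l\ge0$, some sum of $l$ elements of $T$ approximates $\rho$ from below with error at most
$$
\rho\,N^{(N-2-l)/(N-1)}. \tag{2.1}
$$
If $\rho>0$, choose $a\in T\cap(p\rho,\rho]$ and subtract it $h=\lfloor\rho/a\rfloor$ times. Here $1\le h\le N-1$. The remainder is less than $\rho/(h+1)$, and $h+1\ge N^{h/(N-1)}$ by concavity of the logarithm. Repeat this operation until the remainder vanishes or too few summands are left. In the latter case at most $N-2$ are left. Taking the unused summands equal to zero proves (2.1).

By symmetry, assume $s\le m/2$. Write $s=j+f$, with $j$ an integer and $0\le f<1$. Approximate $f$ by $m-j-1$ summands as above, leaving a remainder $\rho_1$. Add one element of $T\cap[\rho_1,N\rho_1]$. The sum now exceeds $f$ by some $\rho_2\le\min\{1,N\rho_1\}$.

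Apply (2.1) to $\rho_2$, the set $1-T$ and $l=j$. This yields $j$ elements of $T$ whose sum approximates $j-\rho_2$. The total error is at most $fN^{1+(2N-3-m)/(N-1)}\le sN^{3-m/(N-1)}$. $\square$

**THEOREM 2.3.** *For a compact set $M\subset\mathbb R^n$, the following are equivalent:*

1. *$M$ is $(p,q)$-star shaped along efficient edges for some $0<p\le q<1$;*
2. *$\gamma(M^{[k]})$ tends to zero at least exponentially fast as $k\to\infty$;*
3. *$\gamma(M^{[k]})<1$ for some $k$.*

*If (1) holds and $N=\lceil1/p\rceil$, then*
$$
\gamma(M^{[k]})\le N^{\,3-\lfloor k/r\rfloor/(N-1)}\qquad\text{for all }k\ge r. \tag{2.2}
$$

*Proof.* Let $K=\operatorname{conv}M$ and assume (1). Put $m=\lfloor k/r\rfloor$, and let $\gamma$ be the right side of (2.2). Fix $P=K^u$ with $u\in Q^{+i}$.

Lemma 2.2 gives $mE\subset\operatorname{Ap}_\gamma(M^{[m]})$ for every edge $E$ of $P$. The extreme points of $P$ belong to $M$, so $mS_1(P)\subset\operatorname{Ap}_\gamma(M^{[m]})$ by (P1). Lemma 2.1 and (P2) now give $rmP\subset\operatorname{Ap}_\gamma(M^{[rm]})$.

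By Carathéodory's theorem, each point of $P$ is a convex combination of extreme points in which some weight is at least $1/(r+1)$. Hence $(l+1)P=lP+\operatorname{ext}P$ for $l\ge r$. Using (P2) again, we get $kP\subset\operatorname{Ap}_\gamma(M^{[k]})$. This proves (2.2) and (2).

Clearly (2) implies (3). Suppose that $\gamma(M^{[k]})<\gamma<1$. Let $E$ be an efficient edge, and translate $M$ so that a chosen endpoint of $E$ is the origin. For $a\in M\cap E$ with $a\ne0$, the point $x=a/4$ belongs to $kE\subset\operatorname{Pos}(kK)$. Thus some $y\in M^{[k]}$ satisfies $x\pm(y-x)/\gamma\in kK$.

Since $kE$ is a face of $kK$, both of these points lie in $kE$. It follows that $y=sa$ with $(1-\gamma)/4\le s\le1/2$. All $k$ summands of $y$ lie in the face $E$, and the longest of them equals $\lambda a$ with $s/k\le\lambda\le s$. Therefore (1) holds with $p=(1-\gamma)/(4k)$ and $q=1/2$. $\square$

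The first example shows that, for $p=1/N$, the estimate (2.2) is best possible up to the factor $N^5$, for every $r$ and every $k\ge r$.

**Example 2.4.** For an integer $N\ge2$, let
$$
T=\{0,1\}\cup\{N^{-j},\,1-N^{-j}\mid j\ge1\}.
$$
This set is $(1/N,2/3)$-star shaped at $0$ and $1$. Form $M$ by placing an affine copy of $T$ on every edge of the simplex $\operatorname{conv}\{0,e_1,\dots,e_r\}\subset\mathbb R^r$. If $Q\ne\{0\}$, identify $\mathbb R^r$ with the kernel of an element of $Q^{+i}$. Then $\operatorname{Pos}(\operatorname{conv}M)$ is the whole simplex.

Put $m=\lfloor k/r\rfloor$ and $L=\lfloor m/(N-1)\rfloor+1$, and choose an integer $J$ with $N^{-J}<1/(4r)$. Let $t$ be the midpoint of $I=[N^{-J}-N^{-J-L},N^{-J})$, and let $x=(t,\dots,t)$.

Suppose that $y\in M^{[k]}$ approximates $x$ as in (1.1), with $\gamma<1$. Then $|y_i-t|\le\gamma t$ for all $i$, so $\sum y_i<1/2$. Every nonzero summand of $y$ therefore has the form $N^{-j}e_i$. Some coordinate $y_i$ is thus a sum of at most $m$ powers of $N$, and its digit sum in base $N$ is at most $m$. Every number in $I$ has digit sum at least $L(N-1)>m$. Hence $y_i\notin I$, and
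$$
\gamma(M^{[k]})\ge\tfrac12N^{-L}\ge N^{-2-\lfloor k/r\rfloor/(N-1)}. \tag{2.3}
$$

**Example 2.5.** Strict star-shapedness [10] asks only for $\lambda\in(0,q]$ in Definition 1.1, and it is not sufficient. Take $Y=\mathbb R$, $Q=\{0\}$ and $M=\{1/j!,\,1-1/j!\mid j\ge1\}$. This compact set is strictly star shaped at $0$ and $1$, but it fails the $(p,q)$ condition for all $p,q$. By Theorem 2.3, $\gamma(M^{[k]})\ge1$ for every $k$.

## 3. Sums of unequal sets

The classical Shapley–Folkman estimates allow all summands to be different. In that setting, their number alone cannot make the relative gap small. To see this, take $Q=\{0\}$ and place the set $T$ of Example 2.4 on $k$ pairwise nonparallel segments in the plane. Each edge of the hull of the sum meets the sum in a single copy of $T$, so the relative gap is at least $\gamma(T)>0$ for every $k$. We exclude this behaviour by comparing each summand with the total.

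**Definition 3.1.** Let $M=M_1+\dots+M_k$, with all $M_i$ compact. The summands have *shares at most* $\varepsilon>0$ if $\varepsilon\varphi_M-\varphi_{M_i}$ is concave on $Q^{+i}$ for every $i$.

In other words, no summand supplies more than the fraction $\varepsilon$ of the curvature of the dual function $\varphi_M=\sum\varphi_{M_i}$. Equal summands have shares $1/k$. For polytopal hulls and $Q=\{0\}$, the condition says that no summand supplies more than the fraction $\varepsilon$ of the length of any edge of the sum. No comparison between individual summands is required.

**THEOREM 3.2.** *For every $n$ there is $\varepsilon_n>0$ with the following property. Let $M_1,\dots,M_k\subset\mathbb R^n$ be compact and $(p,q)$-star shaped along efficient edges. If their shares are at most $\varepsilon\le\varepsilon_np$, then*
$$
\gamma(M_1+\dots+M_k)\le(1-p)^{1/(36r\varepsilon)}. \tag{3.1}
$$

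The proof divides the summands into three classes. The first class moves along paths in the one-dimensional faces and sweeps out a small ball. The second corrects the resulting errors along edges, with exponential accuracy. The third, which contains most summands, moves the ball onto the target. The cap in Step 2 comes from the theory of Macbeath regions [11], and sums of curves are used to produce interior points in [4].

*Proof.* Fix $u_0\in Q^{+i}$, and put $K_i=(\operatorname{conv}M_i)^{u_0}$ and $K=\sum K_i$. The directional derivative at $u_0$ of the concave function in Definition 3.1 is $\varepsilon\varphi_K-\varphi_{K_i}$. It is finite, concave and positively homogeneous. Hence there are compact convex sets $L_i$ with
$$
K_i+L_i=\varepsilon K. \tag{3.2}
$$
Replace $M_i$ by $M_i\cap K_i$. Then $\operatorname{conv}M_i=K_i$, and the $(p,q)$ condition holds on every edge of $K_i$.

The case $\dim K=0$ is trivial. After translations, we may regard all the sets as subsets of $\mathbb R^d$, where $1\le d=\dim K\le r$. Put
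$$
\mu=\frac1{9(d+1)},\qquad \gamma=(1-p)^{\mu/(2\varepsilon)}.
$$
Since $\mu/2\ge1/(36r)$, it suffices by (P1) to show that each $z\in\operatorname{int}K$ lies in $\operatorname{Ap}_\gamma(\sum M_i)$. Let $\|\cdot\|$ be the norm with unit ball $B=(K-z)\cap(z-K)$. We must prove that
$$
z\in\sum_iM_i+\gamma B. \tag{3.3}
$$
Below, $C$, $C_1$ and the constants in $O(\cdot)$ depend only on $d$. The value of $C$ may change, and vector estimates refer to $\|\cdot\|$. Comparing widths in (3.2) gives $1/k\le\varepsilon$.

*Step 1: choice of the correcting edges.* A *piece* is a segment $[y,y+e]$, with $e\neq0$, contained in an exposed edge of $K$ that has $y$ as an endpoint. We call $e$ its vector.

Suppose that pieces $[y_1,y_1+e_1],\dots,[y_j,y_j+e_j]$ have been chosen, where $j\ge0$. Put
$$
z_j=z-\mu(y_1+\dots+y_j),\qquad V_j=\operatorname{span}\{e_1,\dots,e_j\}.
$$
Call a piece *$j$-admissible* if each of its points $x$ satisfies
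$$
z_j-2\mu x\in(1-(j+2)\mu)K .
$$
If the vectors of all $j$-admissible pieces lie in $V_j$, stop and put $m=j$. Otherwise, choose as the next piece a $j$-admissible one for which $\operatorname{dist}(e_{j+1},V_j)$ is at least half of the supremum of this distance over all $j$-admissible pieces. The process stops with $m\le d$.

A $(j+1)$-admissible piece is $j$-admissible, because $z_j=z_{j+1}+\mu y_{j+1}$. A point $x$ of a $0$-admissible piece satisfies $\|x-z\|\le1/(2\mu)$. Hence $\|y_j-z\|\le C$ and $\|e_j\|\le C$.

Let $e=\sum_{j\le m}\alpha_je_j$ be the vector of an $m$-admissible piece. Taking distances from $V_{j-1}$ gives $|\alpha_j|\le2(1+\sum_{l>j}|\alpha_l|)$. Therefore
$$
\sum_j|\alpha_j|\le3^d. \tag{3.4}
$$

Put $\theta=1-m\mu\ge8/9$ and $z'=z_m/\theta$. From $z_{j+1}=\frac12z_j+\frac12(z_j-2\mu y_{j+1})$ we obtain inductively $z_m\in2^{-m}z+(\theta-2^{-m})K$, with $\theta\ge2^{-m}$. Also $z=\theta z'+\mu\sum y_j$. Consequently $B'=(K-z')\cap(z'-K)$ satisfies
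$$
2^{-d}B\subset B'\subset\theta^{-1}B. \tag{3.5}
$$

*Step 2: a cap in which every piece is admissible.* Let $g$ be the centroid of the convex body
$$
\Pi=\{v\mid 1+v(x-z')\ge0\text{ for all }x\in K\}.
$$
The norm with unit ball $B'$ is $w\mapsto\max_{v\in\Pi}|v(w)|$. By Lemma 1.8 and Fubini's theorem, we can choose $u\in\frac12(g+\Pi)$ with two properties: $K^u$ is a point, and for almost every $h$ all the faces $K^{u-sh}$, $s\in\mathbb R$, have dimension at most one.

A nonnegative affine function on a $d$-dimensional convex body is at most $d+1$ times its value at the centroid. Hence
$$
0\le1+v(x-z')\le2(d+1)\bigl(1+u(x-z')\bigr)\qquad(x\in K,\ v\in\Pi). \tag{3.6}
$$
Let $D=\{x\in K\mid u(x-z')\le1\}$. This set contains $z'+B'$. For $x\in D$ and $0\le\tau\le1/(4(d+1))$, inequality (3.6) and the bipolar theorem give $z'-\tau x\in(1-\tau)K$. We may take $\tau=2\mu/\theta$. Thus every piece contained in $D$ is $m$-admissible, and its vector satisfies (3.4).

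All these constructions commute with translations of the $M_i$. We may therefore assume $K_i^u=\{0\}$ for every $i$. Then $L_i^u=\{0\}$, so $K_i\subset\varepsilon K$, and $u\ge0$ on $K_i$, $L_i$ and $K$. Moreover $0\le u(z')\le1$, $u\le2$ on $D$, and $u(y_j)\le C$. From (3.5) and (3.6),
$$
\|x\|\le C(1+u(x))\quad(x\in K),\qquad \|x\|\le C(\varepsilon+u(x))\quad(x\in K_i). \tag{3.7}
$$

An extreme point $x$ of $K$ is its lexicographic minimum for some ordered basis of functionals, and lexicographic minima are additive. So $x$ has a unique decomposition $x=\sum x^{(i)}$ with $x^{(i)}\in K_i$. Here $x^{(i)}\in\operatorname{ext}K_i\subset M_i$, and $\varepsilon x-x^{(i)}\in L_i$ by (3.2). Taking convex combinations, we fix for every $x\in K$ a decomposition with
$$
x=\sum_ix^{(i)},\qquad x^{(i)}\in K_i,\qquad u(x^{(i)})\le\varepsilon u(x). \tag{3.8}
$$
If $K^v=[y,y+e]$ is an edge, then (3.2) also gives
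$$
K_i^v=[y^{(i)},y^{(i)}+\omega_ie],\qquad0\le\omega_i\le\varepsilon,\qquad\sum_i\omega_i=1. \tag{3.9}
$$
By (3.7) and (3.8), $K_i^v\subset C\varepsilon B$ whenever $K^v$ is a point or an edge contained in $D$.

*Step 3: a basis of directions.* An *arc* consists of faces $K^{u-sh}$, $s_-\le s\le s_+$, all of dimension at most one and contained in $D$, together with an extreme point $a$ of the first face and an extreme point $b$ of the last. Its vector is $b-a$. Let $W$ be the set of the vectors of all arcs and of all pieces contained in $D$. Then $W\subset CB$. We claim that
$$
\sup_{w\in W}|h(w)|\ge\tfrac12\quad\text{whenever }\max_{B'}h=1. \tag{3.10}
$$

By density, we may assume that all the faces $K^{u-sh}$ have dimension at most one. Consider the slab $|h(x-z')|\le1$. A point of $K^{u-sh}$ in this slab belongs to $D$, since it minimizes $u$ on its $h$-level set in $K$, and that level set meets $z'+B'$.

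Let $s_-\le s_+$ be subgradients, at $-\frac12$ and $\frac12$, of the convex function
$$
t\mapsto\min\{u(x)\mid x\in K,\ h(x-z')=t\}.
$$
The faces $K^{u-s_\pm h}$ contain points with $h(x-z')=\pm\frac12$. If both faces lie in the slab, so do all the intermediate ones, because the values of $h$ on $K^{u-sh}$ are nondecreasing in $s$. We then obtain an arc with $h(b-a)\ge1$. Otherwise, one of the two faces is an edge along which $h$ varies by at least $\frac12$ inside $D$. Since $D$ is cut from $K$ by a halfspace, the intersection of this edge with $D$ is a piece. This proves (3.10).

We can now choose $w_1,\dots,w_d\in W$, each at $B'$-distance at least $\frac14$ from the span of its predecessors. They form a basis whose coordinate functionals have norm at most $C$. For each $w_j$, fix an arc or a piece in $D$ that produces it. In the case of an arc, write $w_j=b_j-a_j$.

*Step 4: division of the summands.* Choose $f_1,\dots,f_d\in B'$ with maximal determinant, so that $B'\subset d\operatorname{conv}\{\pm f_l\}$. Let $X$ consist of the points $y_j$, $a_j$, $b_j$ and $z'\pm f_l$. It has at most $5d$ elements, and $\|x\|\le C$ and $\|x^{(i)}\|\le C\varepsilon$ for $x\in X$. Let $\omega_{j,i}$ be the numbers (3.9) for the edge that carries the $j$th piece of Step 1.

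For each $i$, collect all the $x^{(i)}$, $x\in X$, and all the $\omega_{j,i}$ into one vector. Subtract the mean of these $k$ vectors and apply Theorem 1.5. After renumbering, every interval $I$ of indices satisfies
$$
\sum_{i\in I}x^{(i)}=\frac{|I|}kx+O(\varepsilon)\quad(x\in X),\qquad
\sum_{i\in I}\omega_{j,i}=\frac{|I|}k+O(\varepsilon). \tag{3.11}
$$

We take $\nu>0$ small in terms of $d$, and then $\varepsilon/p$ small in terms of $d$ and $\nu$. In particular $\varepsilon\le\nu$. These are the only smallness requirements below, and over all $d\le n$ they determine $\varepsilon_n$. Partition the indices into the following intervals:

- $J_1,\dots,J_m$, each of length $\lfloor\mu k\rfloor$;
- one interval $I_j$ of length $\lfloor\nu k\rfloor$ for each $w_j$ produced by an arc, their union being denoted by $I_*$;
- one remaining interval $I_0$.

*Step 5: sweeping out a ball.* Put $\sigma=d3^d\nu$ and $Z=\sum_{j\le m}[-\sigma,\sigma]e_j$. We show that
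$$
c+(\nu/C_1)B\subset\sum_{i\in I_*}M_i+Z\qquad\text{for some }c=O(\nu). \tag{3.12}
$$

Fix $0<\eta\le\varepsilon$. We define continuous curves $\Gamma_j$ on $[0,1]$. If $w_j$ is produced by a piece, let $\Gamma_j(t)=\nu tw_j$.

Suppose that $w_j$ is produced by an arc. For $i\in I_j$, the set $\bigcup_{s_-\le s\le s_+}K_i^{u-sh}$ is connected, since it is the image of an interval under an upper semicontinuous map with nonempty convex values. It contains $a_j^{(i)}$ and $b_j^{(i)}$ and lies in $C\varepsilon B$. Join these two points by a path in its open $\eta$-neighborhood. Let the summands in $I_j$ run through their paths one at a time, in the order of their indices and in equal time intervals. Let $\Gamma_j(t)$ be their sum. By (3.11),
$$
\Gamma_j(t)=\nu a_j+\nu tw_j+O(\varepsilon).
$$

Consider $\Phi(t)=\sum_j\Gamma_j(t_j)$ on $[0,1]^d$. Use coordinates with basis $\nu w_1,\dots,\nu w_d$ and origin $\nu\sum a_j$, the sum being taken over the arcs. Then $\Phi(t)=t+\xi(t)$, where $|\xi(t)|_\infty\le C\varepsilon/\nu\le\frac14$. For $t^*\in[\frac14,\frac34]^d$, Brouwer's theorem applied to $t\mapsto t^*-\xi(t)$ shows that $t^*$ is a value of $\Phi$. Hence the range of $\Phi$ contains a ball as in (3.12), which does not depend on $\eta$.

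In each $I_j$, all summands but one are at extreme points. The remaining one is within $\eta$ of some $K_i^v$, where $K^v\subset D$ is a point or an edge. By (3.9), a point of $K_i^v$ either belongs to $M_i$ or differs from a point of $M_i$ by $\omega e$, where $0\le\omega\le\varepsilon$ and $e$ is the vector of a piece in $D$. The curves produced by pieces contribute at most $\nu$ times such a vector. By (3.4), every value of $\Phi$ is therefore within $d\eta$ of the compact set on the right of (3.12). Letting $\eta\to0$ proves (3.12).

*Step 6: exponential correction.* Fix $j\le m$ and $s\in[0,2\sigma]$. Let $[y_j,y_j+\bar e_j]$ be the whole edge carrying the $j$th piece, so that $e_j=\tau\bar e_j$ with $0<\tau\le1$. We approximate $\sum_{i\in J_j}y_j^{(i)}+se_j$ by a sum of points
$$
y_j^{(i)}+\rho_i\bar e_j\in M_i,\qquad 0\le\rho_i\le\omega_{j,i}.
$$

Treat the indices of $J_j$ in nondecreasing order of $\omega_{j,i}$, starting with the remainder $\rho=s\tau$. If $\rho>\omega_{j,i}$, take $\rho_i=\omega_{j,i}$. Otherwise, Lemma 1.7 allows us to take $\rho_i\in[p\rho,\rho]$. In either case replace $\rho$ by $\rho-\rho_i$.

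Once the second case occurs, it occurs at all later indices. The indices treated in the first case have total weight at most $2\sigma$. By (3.11), the others have total weight at least $\mu-C\varepsilon-2\sigma\ge\mu/2$, so there are at least $\mu/(2\varepsilon)$ of them. Each multiplies the remainder by at most $1-p$. The final remainder is at most $\gamma s\tau$, and the error has norm at most $2\sigma\gamma\|e_j\|$.

For small $\nu$ we have $2\sigma\sum_j\|e_j\|\le1$. Put $c'=\sum_{j\le m}\bigl(\sum_{i\in J_j}y_j^{(i)}+\sigma e_j\bigr)$. We have shown that
$$
c'+Z\subset\sum_{j\le m}\sum_{i\in J_j}M_i+\gamma B.
$$
Together with (3.12) and (3.11), this gives
$$
c+c'+(\nu/C_1)B\subset\sum_{i\notin I_0}M_i+\gamma B,\qquad z-c-c'=\theta z'+O(\nu). \tag{3.13}
$$

*Step 7: the remaining summands.* By (3.11),
$$
\sum_{i\in I_0}(z'\pm f_l)^{(i)}=\theta(z'\pm f_l)+O(\nu).
$$
Comparing support functions shows that the convex hull of these $2d$ points contains $\theta z'+(\theta/d-C\nu)B'$. For small $\nu$ it therefore contains $z-c-c'$. By (3.8), we can write
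$$
z-c-c'=\sum_{i\in I_0}x_i,\qquad x_i\in K_i\cap\{u\le2\varepsilon\}.
$$

We claim that $x_i\in\operatorname{conv}M_i'$, where $M_i'=M_i\cap\{u\le2\varepsilon/p\}$. It suffices to consider an extreme point $x$ of $K_i\cap\{u\le2\varepsilon\}$. If $x$ is extreme in $K_i$, it belongs to $M_i'$. Otherwise it lies on an edge $[y,a]$ of $K_i$, say $x=y+s(a-y)$ with $0<s<1$ and $0\le u(y)\le u(a)$. Lemma 1.7 gives $x'=y+s'(a-y)\in M_i$ with $s\le s'\le s/p$. Then $x\in[y,x']$ and $u(x')\le u(x)/p$, which proves the claim.

By (3.7), $M_i'\subset(C\varepsilon/p)B$. Theorem 1.4 now yields
$$
z-c-c'\in\sum_{i\in I_0}M_i+(C\varepsilon/p)B.
$$
When $C\varepsilon/p\le\nu/C_1$, this relation and (3.13) give (3.3). $\square$

**Remark 3.3.** The order $1/(r\varepsilon)$ of the exponent is optimal. For $p=1/2$, the bound (3.1) is $2^{-1/(36r\varepsilon)}$, while Example 2.4 with $\varepsilon=1/k$ gives the lower bound $2^{-2-1/(r\varepsilon)}$. We do not claim that the constant $36$ or the threshold $\varepsilon_n$ is optimal. Necessity of the $(p,q)$ condition is asserted only for the relative gap of equal summands, as in Theorem 2.3.

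## 4. Application: multipliers for separable set-valued problems

We now derive an approximate form of the global multiplier rule [10, Theorem 2.15], with conditions along edges in place of its convexlikeness assumption. The first step is to pass from $\operatorname{Pos}(\operatorname{conv}M)$ to the whole convex hull, by a density argument of the type introduced in [2].

**PROPOSITION 4.1.** *Let $M$ be compact, and let $\gamma>0$ satisfy $\gamma\ge\gamma(M)$. Every point of $\operatorname{conv}M$ is within $\frac\gamma2\operatorname{diam}M$ of $M+Q$, in any norm. If $M\subset Q$, then also*
$$
(1+\gamma)\operatorname{conv}M\subset M+Q. \tag{4.1}
$$

*Proof.* Let $K=\operatorname{conv}M$, $x\in K$ and $u_0\in Q^{+i}$. For $\eta>0$, let $x_\eta$ minimize $\frac12\operatorname{dist}(\cdot,x-Q)^2+\eta u_0$ on $K$, the distance being Euclidean. The gradient of this function lies in $Q^++\eta u_0\subset Q^{+i}$, so $x_\eta\in\operatorname{Pos}K$. Any cluster point $x'$ as $\eta\to0$ lies in $x-Q$.

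By compactness, $x'\in\operatorname{Ap}_\gamma(M)$. Thus $x'\pm(y-x')/\gamma\in K$ for some $y\in M$, and $\|y-x'\|\le\frac\gamma2\operatorname{diam}M$. If $K\subset Q$, the minus sign gives $(1+\gamma)x'-y\in Q$. Both assertions follow. $\square$

In particular, under condition (1) of Theorem 2.3, the Hausdorff distance between $M^{[k]}+Q$ and its convex hull tends to zero exponentially, even without division by $k$.

Let $R_1\subset\mathbb R^{n_1}$ and $R_2\subset\mathbb R^{n_2}$ be closed convex pointed cones with nonempty interior. Put $n=n_1+n_2$ and $Q=R_1\times R_2$. Given sets $A_i$, maps $F_i:A_i\rightrightarrows R_1$ and $G_i:A_i\rightrightarrows R_2$, and $b\in\mathbb R^{n_2}$, consider
$$
\min\ \sum_{i=1}^kF_i(x_i)\quad\text{subject to}\quad x_i\in A_i,\quad\Bigl(\sum_{i=1}^kG_i(x_i)\Bigr)\cap(b-R_2)\ne\varnothing. \tag{4.2}
$$
Assume that the sets $M_i=\bigcup_{x\in A_i}F_i(x)\times G_i(x)$ are compact. Nonnegativity of the values is then only a normalization, which can be reached by translations. A value $\bar y$ attained at a feasible point is *weakly minimal* if no feasible point has a value in $\bar y-\operatorname{int}R_1$.

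**THEOREM 4.2.** *Suppose that the compact sets $M_i$ are $(p,q)$-star shaped along efficient edges, and that one of the following holds:*

1. *their shares are at most $\varepsilon\le\varepsilon_np$, and $\gamma$ is the right side of (3.1);*
2. *they are all equal, $k\ge n-1$, and $\gamma$ is the right side of (2.2).*

*Then, for every $b$ and every weakly minimal value $\bar y$ of (4.2), there is a nonzero $(y^*,z^*)\in R_1^+\times R_2^+$ such that*
$$
y^*(\bar y)+z^*(b)\le(1+\gamma)\sum_{i=1}^k\ \min_{(y,z)\in M_i}\bigl(y^*(y)+z^*(z)\bigr). \tag{4.3}
$$
*If $(1+\gamma)z\in b-\operatorname{int}R_2$ for some $(y,z)\in\sum M_i$, then $y^*\ne0$.*

*Proof.* Put $M=\sum M_i$ and $w=(\bar y,b)$. Weak minimality gives $w\notin M+\operatorname{int}Q$. By Theorem 3.2 or Theorem 2.3, together with (4.1), the point $w/(1+\gamma)$ lies outside the open convex set $\operatorname{conv}M+\operatorname{int}Q$. Separation yields a nonzero $u=(y^*,z^*)\in Q^+$ with $u(w)\le(1+\gamma)\varphi_M(u)$, which is (4.3).

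If $y^*=0$ under the last assumption, then $z^*\neq0$ and $z^*(b)\le(1+\gamma)z^*(z)<z^*(b)$, which is impossible. $\square$

**Remark 4.3.** Write $\bar y=\sum\bar y_i$, where $(\bar y_i,\bar z_i)\in M_i$ and $\sum\bar z_i\in b-R_2$. With $u=(y^*,z^*)$, inequality (4.3) reads
$$
\sum_i\bigl(u(\bar y_i,\bar z_i)-\varphi_{M_i}(u)\bigr)+z^*\Bigl(b-\sum_i\bar z_i\Bigr)\le\gamma\,\varphi_M(u).
$$
Every term on the left is nonnegative. The losses in all $k$ Lagrangian subproblems and the defect in complementary slackness are therefore bounded together by the exponentially small fraction $\gamma$ of $\varphi_M(u)$. This fraction depends neither on $b$ nor on the chosen solution.
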